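# The Storage Cost of Masking Fault-Tolerance with Non-Communicating Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much redundancy is needed to reach a given masking distance, in the sense of Castro, D'Argenio, Demasi and Putruele. The nominal model consists of $n$ copies of a deterministic, input-enabled machine. The implementation consists of arbitrary finite modules that process each update without communicating, and a fault corrupts one module. We prove that masking $k$ faults in $n$ memory cells takes exactly $(2k+1)n$ bits, so no such implementation improves on majority voting. We also classify all machines of this kind. If the updates generate a nilpotent group, the cost is $\Theta(n+k)$ bits. Otherwise it is at least $(2k+1)n/2$, and at least $(2k+1)n$ for strongly connected machines. When the group is nilpotent but not abelian, cost $O(n+k)$ requires modules that remember more than the nominal state.

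## 1 Introduction

Critical systems survive faults by keeping more state than their task requires. The best-known design is N-modular redundancy, in which several replicas receive the same inputs and a voter reads their states. It applies to every deterministic component, and the replicas never consult one another. However, it multiplies the storage by $2k+1$ in order to hide $k$ faults.

Castro et al. [3] introduced the *masking distance* to compare such designs. It is the value of a game between a nominal model and an implementation, and it equals $1/(k+2)$ when exactly $k$ faults can be masked. For a memory cell stored in 3, 5, 7 and 9 bits, they report distances $1/3$, $1/4$, $1/5$ and $1/6$. Their method evaluates a given design, but it does not tell us whether a better one exists.

For a single cell there is little room for improvement. For many cells, coding theory suggests that redundancy could be shared. Indeed, fused state machines [2] replace the $2kn$ backups of $n$ components by $2k$ backups, and coded state machines [11] save storage when nodes communicate at every step.

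In this paper we determine when redundancy can be shared without such communication. A module may be any finite automaton that sees all the updates. It may mix all the components and keep any bounded record of the past. For $n$ copies of a deterministic, input-enabled machine, we prove the following.

- For the memory cell of [3], the least masking distance attainable with $L\ge n$ bits is exactly $1/\lfloor (L+3n)/(2n)\rfloor$. Hence the distances reported in [3] are optimal, even when redundancy is pooled over many cells.
- If the updates generate all even permutations of $q\ge 8$ states, replication is optimal up to two bits per replica.
- The cost of masking $k$ faults is $\Theta(n+k)$ if the updates generate a nilpotent group, and $\Theta(n(k+1))$ otherwise.
- If modules must be functions of the nominal state, as fused machines are, the dividing line moves from nilpotent groups to abelian groups.

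The lower bounds hold for both the strong and the weak masking distance.

Section 2 recalls the masking game. Section 3 defines the cost of masking and states the results, and Section 4 applies them to examples. Related work and open questions are discussed in Sections 5 and 6. All proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and maps act on the right.

A *transition system* $A=\langle S,\Sigma,E,s_0\rangle$ has finitely many states and labelled transitions. An implementation $A'$ of $A$ has, in addition, transitions labelled by faults.

The *masking game* [3] is played on pairs of states, starting from the initial pair. The refuter chooses a transition of either system. If it is a fault, the nominal model stays where it is. Otherwise, the verifier must answer with an equally labelled transition of the other system. The refuter receives $1/(1+f)$ if the verifier gets stuck after $f$ faults, and $0$ if she never gets stuck. The value of the game is the *masking distance* $\delta_m(A,A')$.

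The *weak masking distance* $\delta_m^W$ is defined in the same way from weak transitions, which absorb internal $\tau$ steps around non-faulty actions. Without faults, these games are the strong and the weak bisimulation games.

A finite group is *nilpotent* if it is the direct product of its Sylow subgroups. We write $\Phi(P)$ for the Frattini subgroup of $P$. Besides textbook group theory [9], we use two published results.

**Fact 1** ([1, Theorem 3]). Let $V\neq0$ be a finite vector space of characteristic $p$. If $H\le GL(V)$ has no nontrivial normal $p$-subgroup, then $|H/[H,H]|<|V|$.

**Fact 2** ([8]). For every prime power $\ell$ and every $\nu\ge1$, there is a function field with full constant field $\mathbb F_{\ell^2}$, genus at most $\ell^\nu$, and at least $(\ell-1)\ell^\nu$ rational places.

## 3 Masking Cost

### 3.1 Modular Implementations

**Definition 1.** A *machine* is a transition system without $\tau$ whose actions are divided into *updates* and *observations*, such that:

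- (A) every state $s$ has exactly one $u$-successor $s\cdot u$ for each update $u$;
- (B) observations label only self-loops;
- (C) there are at least two states, all reachable, and no two are bisimilar.

We denote by $\mathrm{Mon}(A)$ the monoid of maps $s\mapsto s\cdot w$, where $w$ ranges over words of updates. The machine $A^n$ is the interleaving of $n$ copies of $A$ with disjoint actions. We write $w^{(i)}$ for the word $w$ addressed to copy $i$.

Our running example is the memory cell of [3]. It has two states, updates $W_0,W_1$ that write a bit, and observations $R_0,R_1$ that read it.

**Definition 2.** A *modular implementation* of $A^n$ is an implementation with a state set $B_1\times\dots\times B_N$ and an initial state $z_0$, such that:

- (A) every update $u$ of $A^n$ acts on each *module* $B_j$ by a map, and every state $z$ has a $u$-transition to $z\cdot u=(z_1\cdot u,\dots,z_N\cdot u)$;
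- (B) there is a fault from $z$ to $z'$ exactly when they differ in one coordinate.

Its *size* is $\sum_j\log|B_j|$. The *masking cost* $R_A(n,k)$ is the least size of a modular implementation $A'$ with $\delta_m(A^n,A')\le 1/(k+2)$.

Intuitively, an update can always be executed at once and without communication. The remaining transitions are unrestricted. In particular, reads and internal repair steps may inspect and rewrite all the modules. We do not charge for guards, and there is no fault-free storage. When the modules are single bits, the faults are the bit flips of [3].

Condition (A) is essential. Without it, every update could decode and re-encode a good error-correcting code.

From now on $n\ge1$, $k\ge0$ and $d=2k+1$. Modules are *$d$-separating* if, for all update words $w,w'$ that lead to different states of $A^n$, the states $z_0\cdot w$ and $z_0\cdot w'$ differ in at least $d$ coordinates.

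**Lemma 1.** If a modular implementation has strong or weak masking distance at most $1/(k+2)$, then its modules are $d$-separating. Conversely, $d$-separating modules can be completed to a modular implementation for which both distances are at most $1/(k+2)$.

Thus the cost is the same for both distances. Keeping $d$ replicas of each copy gives
$$R_A(n,k)\le dn\log|S|.\tag{1}$$

### 3.2 Irreversible Machines

We first consider machines that can forget. Note that a module need not forget when the machine does, and that one parity bit can be sensitive to all $n$ copies. So it is not enough to count the copies that influence a module. Instead, we construct runs that can be rewound, and show that along them each influence must be paid for in storage.

**Theorem 1.** Suppose that a machine $A$ has distinct states $a_1,\dots,a_q$ and update words $w_1,\dots,w_q$ with $a_{b'}\cdot w_b=a_b$ for all $b,b'$. Then
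$$R_A(n,k)\ge 2(1-1/q)\,dn.$$

For the running example, $q=2$ and this bound meets (1). Since every distance is $0$ or the reciprocal of an integer, we obtain the following.

**Corollary 1.** For the memory cell, $R_A(n,k)=(2k+1)n$. The least strong or weak masking distance among modular implementations of $A^n$ of size at most $L$, where $L\ge n$, is $1/\lfloor (L+3n)/(2n)\rfloor$.

Theorem 1 is also sharp for a register with $q=2^b$ values and one write for each value. Store each nonzero $\mathbb F_2$-linear form of the value in $\lceil 2d/q\rceil$ one-bit modules. Any two values are separated by $q/2$ forms, so
$$2(1-1/q)\,dn\le R_A(n,k)\le 2(1-1/q)\,dn+qn.$$

A single irreversible update already prevents sharing.

**Theorem 2.** If some update of a machine $A$ is not a permutation, then $R_A(n,k)\ge dn/2$. If $A$ is also strongly connected, then $R_A(n,k)\ge dn$.

### 3.3 Reversible Machines

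Reversible updates do not always help.

**Theorem 3.** Let $A$ be a machine, let $G$ be the group of permutations in $\mathrm{Mon}(A)$, and let $p\ne r$ be primes. Suppose that an element of $G$ of $r$-power order normalizes a $p$-subgroup of $G$ without centralizing it. Then $R_A(n,k)\ge dn\log r$.

**Corollary 2.** If a machine $A$ has $q\ge8$ states and $\mathrm{Mon}(A)$ contains all even permutations, then
$$dn(\log q-2)\le R_A(n,k)\le dn\log q.$$

By Dixon's theorem [6], two random permutations generate all even permutations with probability tending to 1 as $q$ grows. So Corollary 2 describes the typical reversible machine.

The machines to which neither Theorem 2 nor Theorem 3 applies do admit shared redundancy.

**Theorem 4.** If $A$ is a machine and $\mathrm{Mon}(A)$ is a nilpotent group, then $A^n$ has $O(n+k)$ modules that are $d$-separating and have $O(1)$ states each. The constants depend only on $A$.

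The idea is to represent updates by unitriangular matrices and to interpolate the copies. Degrees then stay bounded however long the run is, so the modules never need to be re-encoded.

### 3.4 The Dichotomy

**Theorem 5.** Let $A$ be a machine.

1. If $\mathrm{Mon}(A)$ is a nilpotent group, then $R_A(n,k)=\Theta(n+k)$, with constants depending on $A$.
2. Otherwise, $dn/2\le R_A(n,k)\le dn\log|S|$. If $A$ is also strongly connected, then $R_A(n,k)\ge dn$.

To read this in terms of distances, fix a budget of $\beta$ bits per copy. In the first case, a large enough constant $\beta$ gives distance at most $1/(n+2)$. In the second case, the distance is at least $1/(\beta+3/2)$ for every $n$.

We call modules *state-based* if $z_0\cdot w$ depends only on the state of $A^n$ reached by $w$.

**Theorem 6.** Let $A$ be a machine. The least size of state-based $d$-separating modules for $A^n$ is $\Theta(n+k)$ if $\mathrm{Mon}(A)$ is an abelian group. Otherwise it is at least $dn/2$.

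Hence, for nonabelian nilpotent groups, remembering history saves a factor of $\Theta(\min\{n,k+1\})$.

## 4 Case Studies

Table 1 lists some consequences. Each machine has an observation that tests for one distinguished value. A *signed counter* has the updates $s\mapsto s+1$ and $s\mapsto -s$ modulo $m\ge3$. They generate a nonabelian dihedral group, which is nilpotent exactly when $m$ is a power of 2.

**Table 1.** Bits needed to mask $k$ faults in $n$ copies, with $d=2k+1$.

| Machine | Cost | State-based cost |
|---|---|---|
| Memory cell | $dn$ | $dn$ |
| Register with $q=2^b$ values | $2(1-1/q)dn+O(n)$ | $2(1-1/q)dn+O(n)$ |
| Write-once bit | between $dn/2$ and $dn$ | between $dn/2$ and $dn$ |
| Toggle bit | $\Theta(n+k)$ | $\Theta(n+k)$ |
| Signed counter, $m$ a power of 2 | $\Theta(n+k)$ | $\Theta(dn)$ |
| Signed counter, other $m$ | $\Theta(dn)$ | $\Theta(dn)$ |

The N-modular redundancy example of [3] has two overwriting inputs, so it belongs to the first row. The memory program in the appendix of [3] uses a toggling write instead of $W_0$ and $W_1$, so it belongs to the fourth row. Majority voting gives the same distances for both kinds of cell, but only the toggling cells can share their redundancy.

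## 5 Related Work

The masking distance was defined in [3] and extended to probabilistic systems in [4]. Those works measure a given implementation, whereas we optimize over implementations.

The closest work is the theory of fusion of Balasubramanian and Garg [2]. Their backups also process events without communicating, and Lemma 1 restates their Hamming-distance criterion in terms of the masking game. Their framework uses quotients of the product machine, which are our state-based modules, although they also discuss solutions outside it. Fusion reduces the number of backups. Our lower bounds concern total size and allow arbitrary modules. Algebraic encodings of semigroup computations were studied by Hadjicostis [10].

Elias [7], Peterson and Rabin [13], and Winograd [15] showed limits of coding for coordinatewise logical operations. Those results concern one operation on codewords, rather than automata that accumulate history. Spiegelman et al. [14] proved that coded storage can be as expensive as replication because of asynchrony and concurrent writes. Our bounds hold for sequential, atomic updates.

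The interpolation in Theorem 4 comes from Lagrange coded computing [16] and coded state machines [11]. The use of curves to keep the alphabet constant goes back to Chudnovsky and Chudnovsky [5]. Words of minimal rank are a standard tool of semigroup theory. Lemma 2 below is the usual chain-rule argument for the augmented indexing problem, which goes back to [12].

## 6 Conclusions and Future Work

For non-communicating modules, majority voting is exactly optimal for memory cells. Among deterministic, input-enabled machines, replication can be improved by more than a constant factor only when the updates generate a nilpotent group.

Three questions remain open. The first is whether the factor $1/2$ for write-once bits can be removed. The second is how to classify nominal models whose updates may be disabled. The third is how the cost falls when each update may read a few modules.

## Appendix: Proofs of Properties

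**Proof of Lemma 1.** Suppose that $w,w'$ lead to nominal states $s\ne s'$, and that $z_0\cdot w$ and $z_0\cdot w'$ differ in at most $2k$ coordinates. Choose $y$ within Hamming distance $k$ of both.

The nominal model is deterministic and has no $\tau$, so the refuter can force either position $(s,y)$ or $(s',y)$ with at most $k$ faults. The states $s,s'$ are not bisimilar, because they differ in some copy. Hence, in the implementation without its faults, $y$ fails to be (weakly) bisimilar to one of them. The refuter moves to that position and wins without further faults. The distance is therefore at least $1/(k+1)$.

Conversely, take $d$-separating modules. If $y$ is within distance $k$ of some $z_0\cdot w$, give $y$ a self-loop for each observation enabled in the nominal state reached by $w$. That state is unique by separation. Add only the update and fault transitions of Definition 2.

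Updates do not increase Hamming distance. So, after updates $w$ and at most $k$ faults, the implementation is within distance $k$ of $z_0\cdot w$ and enables the same non-faulty actions as the nominal model. The verifier can get stuck only after at least $k+1$ faults. ⋄

For the lower bounds, fix $d$-separating modules and let $B$ be their disjoint union. Update words act on $B$. With $\omega=|B|!$, every word $w^\omega$ acts idempotently.

Given a set $X$ of words, call $e\in X^*$ *$X$-minimal* if $|B\cdot e|$ is as small as possible. Then:

$$\text{every word of }X^*\text{ is injective on }B\cdot e.\tag{2}$$

Indeed, if $v\in X^*$ were not, then $ev$ would have a smaller image.

**Lemma 2.** Let $Q$ be a set of size $q$, and let $y:Q^n\to B_j$ be any function. Let $c_t(x)$ be the number of values of $x'_t$, as $x'$ ranges over the vectors with $y(x')=y(x)$ and $x'_{<t}=x_{<t}$. For uniform $x$,
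$$\sum_{t=1}^n\mathbb E\log\frac{q}{c_t(x)}\le\log|B_j|.$$

**Proof.** By the chain rule for entropy,
$$n\log q-\log|B_j|\le H(x\mid y)=\sum_tH(x_t\mid y,x_{<t})\le\sum_t\mathbb E\log c_t(x).\quad⋄$$

**Proof of Theorem 1.** For $1\le t\le n+1$, let $X_t=\{w_b^{(i)}:b\in[q],\ i<t\}$, and let $e_t$ be $X_t$-minimal. For $t\le n$, define
$$f_{t,b}=\big(e_{t+1}\,w_b^{(t)}\,e_t\big)^\omega\in X_{t+1}^*.$$
This word takes copy $t$ from any $a_{b'}$ to $a_b$.

By (2), $f_{t,b}$ identifies exactly the same pairs of points of $B$ as $e_{t+1}$, whatever $b$ is. By idempotence, $f_{t,b}$ identifies $\alpha$ with $\alpha\cdot f_{t,b}$ for every $\alpha\in B$. Hence so does $f_{t,b'}$, that is,
$$\alpha\cdot f_{t,b}f_{t,b'}=\alpha\cdot f_{t,b'}.\tag{3}$$

Let $v$ lead all copies to $a_1$. For $x\in[q]^n$, define
$$z[n+1]=z_0\cdot v,\qquad z[t]=z[t+1]\cdot f_{t,x_t}\quad(t=n,\dots,1).$$
Note that $z[t+1]$ depends only on $x_{>t}$. Fix a module $j$, and apply Lemma 2 to $y(x)=z[1]_j$.

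*Rewinding.* The point $z[t]_j$ lies in $B\cdot e_t$. The word leading from $z[t]$ to $z[1]$ belongs to $X_t^*$ and depends only on $x_{<t}$. By (2), the pair $(y(x),x_{<t})$ determines $z[t]_j$.

Now let $x'$ have the same pair as $x$. The common point $z[t]_j$ is fixed by the idempotent $f_{t,x'_t}$. Applying (3) to the run of $x$ gives $z[t+1]_j\cdot f_{t,x'_t}=z[t]_j$. Consequently,
$$c_t(x)\le\big|\{b:z[t+1]_j\cdot f_{t,b}=z[t]_j\}\big|.$$
Condition on $x_{>t}$, and put $Y_j=z[t+1]_j\cdot f_{t,x_t}$. The last inequality shows that the conditional expectation of $\log(q/c_t(x))$ is at least $H(Y_j)$.

*Counting.* For independent, identically distributed $Y,Y'$ with finite support, we have $H(Y)\ge2\Pr[Y\ne Y']$. To see this, split off one value of probability $1-\rho$. Let $H_1$ and $P_1$ be the entropy and the disagreement probability of the remaining conditional distribution. Then
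$$H(Y)=h(\rho)+\rho H_1,\qquad\Pr[Y\ne Y']=2\rho(1-\rho)+\rho^2P_1.$$
The claim follows by induction from the standard bound $h(\rho)\ge4\rho(1-\rho)$ on binary entropy.

Different values of $x_t$ give different nominal states, so they give different values of $Y_j$ for at least $d$ modules. Therefore $\sum_jH(Y_j)\ge2d(1-1/q)$. Summing over $t$ and using Lemma 2 for each module proves the theorem. ⋄

**Proof of Theorem 2.** Some power $w$ of the non-permuting update is idempotent on $S$ and is not surjective. Choose $a\notin S\cdot w$, and put $a'=a\cdot w$. Then $a\ne a'$ and $a'\cdot w=a'$.

If $A$ is strongly connected, choose $v'$ with $a'\cdot v'=a$. The words $wv'$ and $w$ send both states to $a$ and to $a'$, respectively. Theorem 1 then gives the bound $dn$.

In general, for each $I\subseteq[n]$, fix an $X_I$-minimal word $e_I$, where $X_I=\{w^{(i)}:i\in I\}$. For $x\in\{0,1\}^n$, put
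$$I_t=\{i<t:x_i=1\},\qquad f_t=(w^{(t)}e_{I_t})^\omega.$$
Note that $f_t$ depends only on $t$ and $x_{<t}$. Let $v$ lead all copies to $a$. Define $z[n+1]=z_0\cdot v\,e_{I_{n+1}}$ and, for $t=n,\dots,1$,
$$z[t]=\begin{cases}z[t+1]\cdot f_t&\text{if }x_t=1,\\ z[t+1]&\text{if }x_t=0.\end{cases}$$

By downward induction, $z[t]_j\in B\cdot e_{I_t}$, since $I_{t+1}=I_t$ when $x_t=0$. The word leading from $z[t]$ to $z[1]$ belongs to $X_{I_t}^*$ and depends only on $x_{<t}$. So, by (2), $y(x)=z[1]_j$ and $x_{<t}$ again determine $z[t]_j$.

If $x_t=1$, then $f_t$ fixes every coordinate of $z[t]$. If $x_t=0$, then copy $t$ is still in state $a$, and $f_t$ moves it to $a'$. In this case $f_t$ moves at least $d$ coordinates of $z[t]$. For each of these modules, no $x'$ with $x'_t=1$ has the same $y$ and the same prefix as $x$, so $c_t(x)=1$.

Since $\Pr[x_t=0]=1/2$, Lemma 2 gives $\sum_j\log|B_j|\ge dn/2$. ⋄

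**Proof of Theorem 3.** Let $c$ be the given element of $r$-power order. Choose a $p$-subgroup $P$ that is minimal among those normalized but not centralized by $c$. Let $s$ be a state moved by some element of $P$.

*Step 1: passing to a group.* Let $X$ consist of the updates of $A^n$ that are permutations. Take an $X$-minimal word $e$, and replace it by a power that is idempotent on $B$ and is the identity on $S^n$.

By (2), each word $we$ with $w\in X^*$ permutes $B\cdot e$. These words generate a finite permutation group $\Gamma$ on the disjoint union of $B\cdot e$ and $S^n$. Every element of $\Gamma$ is induced by a word. Restriction to $S^n$ gives a surjection $\pi=(\pi_1,\dots,\pi_n):\Gamma\to G^n$.

Put $z=z_0\cdot ve$, where $v$ leads all copies to $s$. By separation:
$$\text{if }\pi_i(\gamma)\text{ moves }s,\text{ then }\gamma\text{ moves at least }d\text{ coordinates of }z.\tag{4}$$

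*Step 2: lifting $P$ and $c$.* Let $K=\pi^{-1}(P^n)$, which is normal in $M=\pi^{-1}((P\langle c\rangle)^n)$. Let $\widehat P$ be a Sylow $p$-subgroup of $K$. Then $\pi(\widehat P)=P^n$.

The Frattini argument gives $M=K\,N_M(\widehat P)$. Since $K=(\ker\pi)\widehat P$, the normalizer $N_M(\widehat P)$ maps onto $(P\langle c\rangle)^n$. Let $Q$ be a Sylow $r$-subgroup of $N_M(\widehat P)\cap\pi^{-1}(\langle c\rangle^n)$. Then $Q$ normalizes $\widehat P$, and $\pi(Q)=\langle c\rangle^n$.

*Step 3: one subgroup for each copy.* Let $U_i\le\widehat P$ be minimal among the $Q$-invariant subgroups with $\pi_i(U_i)=P$. We claim that
$$J\le Q\ \text{ and }\ \pi_i(J)=\langle c\rangle\quad\Longrightarrow\quad[U_i,J]=U_i.\tag{5}$$

A proper $Q$-invariant subgroup of $U_i$ maps to a proper subgroup of $P$ normalized by $c$. By the minimality of $P$, that image is centralized by $c$. Hence such subgroups cannot generate $U_i$. By Maschke's theorem, $U_i/\Phi(U_i)$ is therefore an irreducible $Q$-module. Thus the equivariant surjection $U_i/\Phi(U_i)\to P/\Phi(P)$ induced by $\pi_i$ is an isomorphism.

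By Burnside's theorem on coprime automorphisms, $c$ acts nontrivially on $P/\Phi(P)$. Irreducibility gives $[P/\Phi(P),\langle c\rangle]=P/\Phi(P)$. Hence $[U_i,J]\Phi(U_i)=U_i$, which proves (5).

*Step 4: the size of one module.* Fix $j$, and let $T_j$ be the set of those $i$ for which $U_i$ moves $z_j$. We prove that $r^{|T_j|}\le|B_j|$. We may assume that $T_j\neq\emptyset$.

Let $\Omega=z_j\cdot\widehat P$. Let $Q_\Omega$ and $J$ be its setwise and pointwise stabilizers in $Q$. Since $Q$ permutes the orbits of $\widehat P$,
$$[Q:Q_\Omega]\,|\Omega|\le|B_j|.\tag{6}$$

The group $[U_i,J]$ fixes $\Omega$ pointwise. So (5) implies $\pi_i(J)\le\langle c^r\rangle$ for each $i\in T_j$. Thus the natural surjection
$$\psi:Q\to(\langle c\rangle/\langle c^r\rangle)^{T_j}$$
is trivial on $J$. Since $r^{|T_j|}\le[Q:Q_\Omega]\,|\psi(Q_\Omega)|$, by (6) it suffices to show that $|\psi(Q_\Omega)|\le|\Omega|$.

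As $|\Omega|$ is a power of $p$, the $r$-group $Q_\Omega$ fixes some $\alpha\in\Omega$. Take a maximal chain of $Q_\Omega$-invariant subgroups
$$P_0<P_1<\dots<P_m=\widehat P,$$
where $P_0$ is the stabilizer of $\alpha$ in $\widehat P$. The subgroup $P_{l-1}\Phi(P_l)$ is invariant and proper in $P_l$, so it equals $P_{l-1}$. Hence $V=\bigoplus_lP_l/P_{l-1}$ is an $\mathbb F_p$-space of size $|\Omega|$, on which $Q_\Omega$ acts. Let $J_0$ be the kernel of this action.

Take $g\in J_0$. Conjugation by $g$ preserves each coset of $P_{l-1}$ in $P_l$. Such a coset has $p$-power size, so it contains an element commuting with $g$. By induction, $\widehat P=P_0\,C_{\widehat P}(g)$. Therefore $\Omega=\alpha\cdot C_{\widehat P}(g)$, and $g$ fixes $\Omega$ pointwise.

This shows that $J_0\le J$. Consequently, $\psi(Q_\Omega)$ is an abelian quotient of the $r$-group $Q_\Omega/J_0\le GL(V)$. Fact 1 gives $|\psi(Q_\Omega)|\le|V|=|\Omega|$, as required.

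*Step 5: summing.* By (4), each $i$ belongs to at least $d$ of the sets $T_j$. Thus
$$dn\log r\le\sum_j|T_j|\log r\le\sum_j\log|B_j|.\quad⋄$$

**Proof of Corollary 2.** Bertrand's postulate gives an odd prime $r$ with $q/4<r\le q/2$. Choose $r$ disjoint transpositions, and let $P$ be the 2-group of products of an even number of them. A product of two $r$-cycles that permutes these transpositions cyclically is even. It normalizes $P$ and does not centralize it. Apply Theorem 3 and (1). ⋄

**Proof of Theorem 4.** Two words that lead to different nominal states induce different elements of $\mathrm{Mon}(A)^n$. So they differ in the projection to $G_p^n$ for some Sylow subgroup $G_p$. It suffices to construct, for each $p$, modules that separate such words in $d$ coordinates, and then to take all these modules together.

By Sylow's theorem, $G_p$ embeds in the group of upper unitriangular $(m+1)\times(m+1)$ matrices over $\mathbb F_p$, for some $m\ge1$. Write $I+X_u$ for the matrix of the update $u$. Any product of more than $m$ of the matrices $X_u$ is zero.

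Fix a power $\ell\ge3m+3$ of $p$. Let $h=\ell^\nu$, where $\nu\ge1$ is least with $h\ge n+d$. Put $N=3mh+d$, so that $N=O(n+k)$. Since
$$1+n+N\le(3m+2)h\le(\ell-1)h,$$
Fact 2 provides a function field of genus $g\le h$ with distinct rational places $O,P_1,\dots,P_n,Q_1,\dots,Q_N$.

Let $D=3h\,O$. We have $\deg(D-\sum_iP_i)\ge2h>2g-2$. By the Riemann–Roch theorem, there are functions $\lambda_i\in\mathcal L(D)$ with $\lambda_i(P_i)=1$ and $\lambda_i(P_{i'})=0$ for $i'\ne i$.

Module $j$ stores an upper unitriangular matrix over $\mathbb F_{\ell^2}$, initially $I$. On the update $u^{(i)}$, it multiplies this matrix on the right by $I+\lambda_i(Q_j)X_u$. Its number of states depends only on $A$.

For a word $w=u_1^{(i_1)}\cdots u_t^{(i_t)}$, define
$$Z(w)=(I+\lambda_{i_1}X_{u_1})\cdots(I+\lambda_{i_t}X_{u_t}).$$
Every entry of $Z(w)$ lies in $\mathcal L(mD)$, because longer products of the $X_u$ vanish. The value of $Z(w)$ at $Q_j$ is the state of module $j$. Its value at $P_i$ is the element of $G_p$ induced by $w$ in copy $i$.

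If $w$ and $w'$ differ in $G_p^n$, some entry of $Z(w)-Z(w')$ is a nonzero element of $\mathcal L(mD)$. It has at most $3mh$ zeros. Hence the two words are separated by at least $N-3mh=d$ modules. ⋄

**Proof of Theorem 5.** Separating modules must distinguish $|S|^n$ states, and at least $d$ of them must have two or more states. So their size is always at least $\max\{n,d\}$. Together with Theorem 4, this proves part 1.

For part 2, the upper bound is (1). If $\mathrm{Mon}(A)$ is not a group, some update is not a permutation, and Theorem 2 applies. If it is a non-nilpotent group, it lacks a normal $p$-complement for some prime $p$. By Frobenius's normal $p$-complement theorem, some $p$-subgroup $P$ is such that $N(P)/C(P)$ is not a $p$-group. Theorem 3 then applies with some prime $r\ge2$. ⋄

**Proof of Theorem 6.** If $\mathrm{Mon}(A)$ is not a group, use Theorem 2. So let $G=\mathrm{Mon}(A)$ be a group.

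Suppose that $G$ is abelian. It acts transitively, hence regularly, so we identify $S$ with $G$, written additively. Let each of $N=4d+\lceil8n\ln|G|\rceil$ modules store the sum of the states of an independent, uniformly random set of copies. Such a module can process updates on its own.

A fixed nonzero difference vector has a nonzero sum with probability at least $1/2$. By Hoeffding's inequality, fewer than $N/4$ modules detect it with probability at most $e^{-N/8}$. A union bound over the $|G|^n-1$ vectors gives $d$-separating modules. The matching lower bound is $\max\{n,d\}$, as above.

Suppose now that $G$ is not abelian. Choose $g,h\in G$ with $[g,h]\ne1$, and a state $s$ moved by $[g,h]$. Since the modules are state-based, $G^n$ acts on the states that each module reaches by updates. Let $z$ correspond to $(s,\dots,s)$. Let $G_{\le t}$ and $G_{\ge t}$ be the subgroups of $G^n$ supported on the indicated coordinates.

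These subgroups are normal. So, along either chain, each strict growth of the orbit of $z_j$ at least doubles it. Hence, for all but $2\log|B_j|$ values of $t$,
$$z_j\cdot G_{\le t}=z_j\cdot G_{\le t-1}\quad\text{and}\quad z_j\cdot G_{\ge t}=z_j\cdot G_{\ge t+1}.$$
For such a $t$, the stabilizer of $z_j$ contains an element of $G_{\le t}$ with $t$-th coordinate $g$, and an element of $G_{\ge t}$ with $t$-th coordinate $h$. It therefore contains their commutator $\kappa_t$, which is $[g,h]$ in coordinate $t$ and trivial elsewhere.

Each $\kappa_t$ changes the nominal state, so it moves at least $d$ coordinates of $z$. Thus $dn\le2\sum_j\log|B_j|$. ⋄
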